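\documentclass[reqno,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[pdfborder={0 0 0}]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Cov}{\mathrm{Cov}}
\renewcommand{\d}{{\mathrm d}}
\newcommand{\fr}{\penalty-20\null\hfill$\blacksquare$}
\allowdisplaybreaks

\title{Sharp entropy power inequalities for the Schr\"odinger problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

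\maketitle

\begin{abstract}
We prove two sharp inequalities for the optimal coupling of the Schr\"odinger problem (entropic optimal transport with quadratic cost) in $\R^n$. They hold at every noise level and for all marginals with finite variance and entropy. The first states that, when the entropies of the marginals are fixed, the mutual information of the coupling is smallest for Gaussians. It contains Courtade's strong entropy power inequality. The second states that Shannon's entropy power inequality holds for the two dependent endpoints, with an additional positive term. It contains the inequalities of Shannon--Stam and Costa, and extends to any number of marginals. We determine the equality cases of both. For bounded densities with compact support, the small-noise limit of the first inequality is a new Stam inequality along Wasserstein geodesics, and that of the second is the entropic Brunn--Minkowski inequality.
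\end{abstract}

\tableofcontents

\section{Introduction and statement of the results}

Let $U$ be a random vector in $(\R^n)^m$ with density $p$. Its entropy and entropy power are
\[
\cH(U) := -\int p\log p, \qquad \cN(U) := (2\pi e)^{-m}\exp\Big(\frac2n\cH(U)\Big),
\]
and we use the same symbols for laws and for conditional entropies. With this normalization the centered Gaussian density $\gamma_t$ on $\R^n$ with covariance $t\,\mathrm{Id}$ has entropy power $t$, and the chain rule reads $\cN(U,V) = \cN(V)\cN(U|V)$. We write $\cM(U;V)$ for the mutual information and $\cI(U) := \int |\nabla\log p|^2p$ for the Fisher information.

Three classical results describe the entropy power in $\R^n$. For independent $X,Y$, the inequalities of Shannon \cite{Shannon} and Stam \cite{Stam} are
\begin{equation}\label{eq:classical}
\cN(X+Y) \geq \cN(X) + \cN(Y), \qquad \cI(X) \geq \frac{n}{\cN(X)}.
\end{equation}
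Costa's theorem \cite{Costa} states that $t \mapsto \cN(p*\gamma_t)$ is concave.

The heat flow is one solution of a more general interpolation problem. Let $\mu,\nu$ be probability measures on $\R^n$ with finite second moments and finite entropies, and let $T>0$. The Schr\"odinger problem asks to minimize
\[
\frac1{2T}\E|X-Y|^2 - \cH(X,Y)
\]
over all couplings $(X,Y)$ of $\mu$ and $\nu$. There is a unique minimizer, the \emph{Schr\"odinger coupling}. It has finite entropy, and its density has the form
\begin{equation}\label{eq:schr}
f(x)\,\gamma_T(y-x)\,g(y)
\end{equation}
for some non-negative Borel functions $f,g$; see \cite{RT,LeonardSurvey}. Joining $X$ to $Y$ by a Brownian bridge of length $T$ gives the \emph{entropic interpolation} $\rho_t = (f*\gamma_t)(g*\gamma_{T-t})$. The heat flow is the case $g=1$. The coupling becomes independent as $T\to\infty$ and tends to the optimal transport plan as $T \to 0$.

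Following Ripani \cite{Ripani}, Tamanini \cite{Tamanini} showed that Costa's theorem extends to this setting (see also \cite{CCG}). For regular marginals,
\begin{equation}\label{eq:tamanini}
\frac{\d^2}{\d t^2}\cN(\rho_t) \leq \frac4{n^2}\cN(\rho_t)\,\cI(\rho_t)\,\mathscr E_T .
\end{equation}
Here $\mathscr E_T = \frac12\int|v_t|^2\rho_t - \frac18\cI(\rho_t)$ is the conserved energy and $v_t$ is the velocity field of the interpolation. (Our heat semigroup is generated by $\frac12\Delta$, and that of \cite{Tamanini} by $\Delta$.)

\bigskip

This leaves open what becomes of the two inequalities \eqref{eq:classical}. The first has no evident extension, since the endpoints are no longer independent. The second can be applied at each time, but using it requires an upper bound on $\cN(\rho_t)$, whereas \eqref{eq:tamanini} gives lower bounds. We show that both have sharp counterparts for the Schr\"odinger coupling.

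For $\beta \geq 0$ and $k \geq 1$, let $\Pi^k_\beta$ be the class of random vectors $(X_1,\dots,X_k)$ in $(\R^n)^k$ with finite second moment, finite entropy and a density of the form
\begin{equation}\label{eq:class}
f_1(x_1)\cdots f_k(x_k)\exp\Big(\beta\sum_{i<j}x_i\cdot x_j\Big).
\end{equation}
The $f_i$ are arbitrary non-negative Borel functions. By \eqref{eq:schr}, every Schr\"odinger coupling belongs to $\Pi^2_{1/T}$.

\begin{Theorem}\label{thm:mutual}
Let $\beta>0$ and $(X,Y) \in \Pi_\beta^2$. Then
\begin{equation}\label{eq:main1}
\exp\Big(\frac2n\cM(X;Y)\Big) \geq 1 + \beta^2\cN(X,Y).
\end{equation}
In particular, the Schr\"odinger coupling of $\mu$ and $\nu$ satisfies
\begin{equation}\label{eq:comparison}
\cM(X;Y) \geq \frac n2\log\bigg(\frac12 + \sqrt{\frac14 + \frac{\cN(\mu)\cN(\nu)}{T^2}}\,\bigg).
\end{equation}
The right-hand side is the mutual information of the Schr\"odinger coupling of two isotropic Gaussians having the same entropies as $\mu$ and $\nu$.
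\end{Theorem}

By the chain rule, \eqref{eq:main1} is equivalent to
\begin{equation}\label{eq:bayes}
\frac1{\cN(Y|X)} \geq \frac1{\cN(Y)} + \beta^2\cN(X|Y).
\end{equation}
The conditional laws of $X$ given $Y$ form a natural exponential family with parameter $\beta Y$, and the law of $Y$ is the prior. Efroimovich's entropic version of the van Trees inequality \cite{Efroimovich} bounds the left-hand side of \eqref{eq:bayes} from above by $\frac1n(\cI(Y) + \beta^2\E\,\mathrm{tr}\,\Cov(X|Y))$. Thus \eqref{eq:bayes} is its reverse, with entropy powers in place of Fisher information and variance.

Our second result extends Shannon's inequality. For $S \subset \{1,\dots,k\}$ we write $X_S := (X_i)_{i \in S}$.

\begin{Theorem}\label{thm:sum}
Let $\beta \geq 0$ and $(X,Y) \in \Pi^2_\beta$. Then
\begin{equation}\label{eq:main2}
\cN(X+Y) \geq \cN(X) + \cN(Y) + 2\beta\,\cN(X,Y).
\end{equation}
More generally, every $(X_1,\dots,X_k) \in \Pi^k_\beta$ satisfies
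\begin{equation}\label{eq:main2k}
\cN(X_1+\dots+X_k) \geq \sum_{S \neq \emptyset}|S|!\,\beta^{|S|-1}\cN(X_S).
\end{equation}
\end{Theorem}

For $\beta=0$ only the singletons contribute, and this is Shannon's inequality. For $\beta>0$ the equality cases are as follows.

\begin{Theorem}\label{thm:equality}
Let $\beta>0$. Equality holds in \eqref{eq:main1} if and only if $(X,Y)$ is Gaussian and $\Cov(X|Y)\Cov(Y|X)$ is a multiple of the identity. For $k \geq 2$, equality holds in \eqref{eq:main2k} if and only if $(X_1,\dots,X_k)$ is Gaussian and every $\Cov(X_i,X_j)$ is a multiple of the identity.
\end{Theorem}

In terms of the entropic interpolation, both inequalities are governed by one number, the integrated Fisher information.

\begin{Theorem}\label{thm:bridge}
Let $\mu,\nu$ have finite second moments and finite entropies, let $T>0$, and let $(X,Y)$ be their Schr\"odinger coupling. Set
\[
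N_0 := \cN(\mu), \qquad N_1 := \cN(\nu), \qquad u_T := \frac1{2n}\int_0^T\cI(\rho_t)\,\d t .
\]
Then $u_T$ is finite and, for all $\lambda \in (0,1)$,
\begin{align}
2\sqrt{N_0N_1}\,\sinh u_T &\geq T, \label{eq:sinh}\\
\cN\big((1-\lambda)X+\lambda Y\big) &\geq (1-\lambda)^2N_0 + \lambda^2N_1 + 2\lambda(1-\lambda)\sqrt{N_0N_1}\,e^{-u_T}, \label{eq:exp}\\
\cN(\rho_{\lambda T}) &\geq (1-\lambda)^2N_0 + \lambda^2N_1 + 2\lambda(1-\lambda)\sqrt{N_0N_1}\,\cosh u_T. \label{eq:cosh}
\end{align}
All three are equalities when $\mu$ and $\nu$ are isotropic Gaussians.
\end{Theorem}

The new statements are \eqref{eq:sinh} and \eqref{eq:exp}. Inequality \eqref{eq:cosh} is an integrated counterpart of \eqref{eq:tamanini}, included for comparison. Along the heat flow $e^{-u_T} = \sqrt{N_0/N_1}$, so \eqref{eq:exp} reads
\[
\cN(\rho_{\lambda^2T}) \geq (1-\lambda^2)\cN(\rho_0) + \lambda^2\cN(\rho_T),
\]
which is Costa's theorem. Letting $T \to 0$ gives the following.

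\begin{Corollary}\label{cor:geodesic}
Let $\mu,\nu$ have bounded densities and compact supports, and let $(\mu_\lambda)_{\lambda\in[0,1]}$ be the Wasserstein geodesic from $\mu$ to $\nu$. Then
\begin{equation}\label{eq:geodesic}
\int_0^1\cI(\mu_\lambda)\,\d\lambda \geq \frac{n}{\sqrt{\cN(\mu)\cN(\nu)}}.
\end{equation}
Moreover $u_T \to 0$ as $T \to 0$, and in this limit \eqref{eq:exp} gives the entropic Brunn--Minkowski inequality $\cN(\mu_\lambda)^{1/2} \geq (1-\lambda)\cN(\mu)^{1/2} + \lambda\,\cN(\nu)^{1/2}$.
\end{Corollary}

For $\mu=\nu$, \eqref{eq:geodesic} is Stam's inequality, so the constant is optimal. In general it is stronger than what one obtains by integrating Stam's inequality, because $\int_0^1 n/\cN(\mu_\lambda)\,\d\lambda$ is \emph{at most} the right-hand side of \eqref{eq:geodesic}. The gap can be arbitrarily large. For Gaussians in $\R^2$ with covariances $\mathrm{diag}(L,1/L)$ and $\mathrm{diag}(1/L,L)$, both sides of \eqref{eq:geodesic} equal $2$, while that integral tends to $0$ as $L \to \infty$. The left-hand side of \eqref{eq:geodesic} is, up to a constant, the second-order coefficient in the small-noise expansion of the entropic cost \cite{ConTam}.

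\medskip

The closest predecessor of Theorem \ref{thm:mutual} is Courtade's strong entropy power inequality \cite{Courtade}, which strengthens Costa's theorem and was proved by a doubling argument; see also \cite{CourtadeJiao}. It is an averaged form of \eqref{eq:main1}, for the couplings obtained by conditioning a heat flow on a noisy observation of its final state (Remark \ref{rem:courtade}). Theorem \ref{thm:mutual} shows that the inequality holds for each Schr\"odinger coupling separately, whatever its energy. This is what allows the passage to optimal transport.

Entropy power inequalities for dependent summands were obtained by Takano \cite{Takano}, Johnson \cite{Johnson} and Rioul \cite{Rioul}, under conditions on the scores along the heat flow. Madiman, Melbourne and Roberto \cite{MMR} treat log-supermodular densities, with conditional entropies on the right-hand side. Theorem \ref{thm:sum} fixes the form of the interaction, but it puts no structural condition on the marginals and keeps their unconditional entropies. The analogy between the inequalities of Shannon and Brunn--Minkowski was raised by Costa and Cover \cite{CostaCover}. Aras and Courtade \cite{ArasCourtade} connected the two by maximizing $\cN(X+Y)$ over couplings with bounded mutual information. Inequality \eqref{eq:exp} connects them through a prescribed coupling, and has Costa's theorem as a third special case. All our results are Euclidean: the proofs use the linear structure of $\R^n$, unlike the $\Gamma$-calculus proof of \eqref{eq:tamanini}.

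\medskip

Section \ref{sec:mutual} proves Theorem \ref{thm:mutual} with an exact deficit, and Section \ref{sec:sum} proves Theorem \ref{thm:sum}. Each also contains the corresponding half of Theorem \ref{thm:equality}. Section \ref{sec:bridge} proves Theorem \ref{thm:bridge} and Corollary \ref{cor:geodesic}.

\section{Proof of Theorem \ref{thm:mutual} with deficit}\label{sec:mutual}

\subsection{Heuristics}

Let $(X,Y) \in \Pi^2_\beta$ be a Gaussian pair in dimension one. Then $\cN(X,Y)$ is the determinant of the covariance matrix. Since $-\beta$ is the off-diagonal entry of the inverse matrix, $\beta\cN(X,Y) = \Cov(X,Y)$. So \eqref{eq:main1} and \eqref{eq:main2} reduce to the identities
\[
\mathrm{Var}(X)\mathrm{Var}(Y) = \det + \Cov(X,Y)^2, \qquad \mathrm{Var}(X+Y) = \mathrm{Var}(X) + \mathrm{Var}(Y) + 2\Cov(X,Y).
\]
The theorems say that these identities persist as inequalities for all marginals, if $\beta\cN(X,Y)$ is read as a covariance.

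To prove \eqref{eq:main1} we deform the pair into a Gaussian one without leaving the class. Take $\beta=1$, and let $O = sY + B_s$ be an observation of $Y$ in Gaussian noise. There are two ways to use it. We can condition on $O$, which multiplies $g$ by a Gaussian. We can also add $O$ to $X$, which convolves $f$ with a Gaussian and amounts to moving $X$ along the bridge towards $Y$. The first operation is the one in Verd\'u and Guo's proof of Shannon's inequality \cite{VerduGuo}, and the second is related to Stam's. We run both at once, with independent observations and speeds in a suitable ratio.

The sign of the derivative comes from an estimation problem. In a natural exponential family with smooth carrier density $f$, the statistic $-\nabla\log f(X)$ is an unbiased estimator of the parameter, by the identity of Stein and Hudson \cite{Hudson}. Its mean square error is the Fisher information $\cI(X|Y)$. Averaging it with the prior mean gives the required bound on the Bayes risk.

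\subsection{Proof of the result}

We first collect some standard facts. Let $U$ take values in $\R^n$ and have finite second moment, let $\cH(U|V)$ be finite, and let $B$ be a Brownian motion independent of $(U,V)$. Write $\mmse(U|V) := \E|U - \E[U|V]|^2$, and let $\cI(U|V)$ be the average Fisher information of the conditional laws. The functions $\cH(U+B_s|V)$ and $\cH(U|V,sU+B_s)$ are continuous on $[0,\infty)$ and $C^1$ on $(0,\infty)$. By de Bruijn's identity \cite{Stam,Barron} and the formula of Guo, Shamai and Verd\'u \cite{GSV}, applied to the conditional laws,
\begin{align}
\frac{\d}{\d s}\cH(U+B_s|V) &= \frac12\cI(U+B_s|V) \leq \frac n{2s}, \label{eq:debruijn}\\
\frac{\d}{\d s}\cH(U|V,sU+B_s) &= -\frac12\mmse(U|V,sU+B_s). \label{eq:immse}
\end{align}
As $s \to \infty$,
\begin{equation}\label{eq:asymptotics}
\cH(U+B_s|V) = \frac n2\log(2\pi es) + o(1), \qquad \cH(U|V,sU+B_s) = \frac n2\log\frac{2\pi e}s + o(1).
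\end{equation}
Indeed, the first entropy lies between $\cH(B_s)$ and the Gaussian upper bound. By the chain rule, the second equals $\frac n2\log\frac{2\pi e}s + \cH(U|V) - \cH(U+B_s/s\,|V)$.

Finally, the geometric mean is superadditive: for positive random variables $\phi_j$ with integrable logarithms,
\begin{equation}\label{eq:geomean}
\exp\E\log\sum_j\phi_j \geq \sum_j\exp\E\log\phi_j.
\end{equation}
Hence inequalities such as \eqref{eq:main1} and \eqref{eq:main2k} pass from conditional laws to conditional entropies. Note also that every surjective linear image of a vector in $\Pi^k_\beta$ has finite entropy, by subadditivity and the Gaussian upper bound.

\medskip

Replacing $X$ by $\beta X$, we may assume that $\beta=1$, so that $(X,Y)$ has density $f(x)g(y)e^{x\cdot y}$. Let $B,B'$ be independent Brownian motions, independent of $(X,Y)$, and put
\[
O_s := sY + B_s, \qquad O'_s := sY + B'_s, \qquad f_s := f*\gamma_s .
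\]
There is $y_0$ such that $f(x)e^{x\cdot y_0}$ is integrable, so $f_s$ is finite, positive and smooth for $s>0$.

\begin{Lemma}\label{lem:key}
Let $\theta \in (0,1)$ and $r>0$, and set $s := \theta r$, $s' := (1-\theta)r$. Define
\[
\hat Y := (1-\theta)\E[Y|O'_{s'}] - \theta\,\nabla\log f_s(X+O_s), \qquad D_\theta(r) := \E\big|\E[Y|X+O_s,O'_{s'}] - \hat Y\big|^2 .
\]
Then
\[
(1-\theta)^2\mmse(Y|O_{s'}) + \theta^2\,\cI(X+B_s|Y) - \mmse(Y|X,O_r) = D_\theta(r).
\]
\end{Lemma}

\begin{proof}
The density of $(X,Y,O_s,O'_{s'})$ at $(x,y,o,o')$ is
\begin{equation}\label{eq:joint}
f(x)\gamma_s(o)\gamma_{s'}(o')\,g(y)\exp\Big((x+o+o')\cdot y - \frac r2|y|^2\Big).
\end{equation}
So the conditional law of $Y$ given $(X,O_s,O'_{s'})$ depends only on the sum of these three vectors. It is therefore also the conditional law given $(X+O_s,O'_{s'})$, and the conditional law given $(X,O_s+O'_{s'})$. Since $(X,Y,O_s+O'_{s'})$ has the same law as $(X,Y,O_r)$,
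\begin{equation}\label{eq:sufficiency}
\mmse(Y|X+O_s,O'_{s'}) = \mmse(Y|X,O_r).
\end{equation}

By \eqref{eq:joint}, the conditional density of $X+O_s$ given $Y=y$ is proportional to $f_s(x)e^{x\cdot y}$. Its score is thus
\[
S := \nabla\log f_s(X+O_s) + Y .
\]
This conditional law is a translate of that of $X+B_s$, and it is a convolution with $\gamma_s$. Hence $\E[S|Y]=0$ and $\E|S|^2 = \cI(X+B_s|Y) < \infty$. Moreover $S$ and $O'_{s'}$ are conditionally independent given $Y$, so $\E[S|Y,O'_{s'}]=0$. The two terms in
\[
Y - \hat Y = (1-\theta)\big(Y - \E[Y|O'_{s'}]\big) + \theta S
\]
are therefore orthogonal, and
\[
\E|Y-\hat Y|^2 = (1-\theta)^2\mmse(Y|O_{s'}) + \theta^2\,\cI(X+B_s|Y).
\]
On the other hand, $\hat Y$ is a function of $(X+O_s,O'_{s'})$. By Pythagoras' theorem and \eqref{eq:sufficiency}, $\E|Y-\hat Y|^2 = \mmse(Y|X,O_r) + D_\theta(r)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mutual}]
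For $\theta \in (0,1)$ and $r \geq 0$ define
\[
\Phi(r) := (1-\theta)\,\cH(Y|O_{(1-\theta)r}) - \theta\,\cH(X+B_{\theta r}|Y) - \cH(Y|X,O_r).
\]
This function is continuous, and $\Phi(0) = \cM(X;Y) - \theta\,\cH(X,Y)$. By \eqref{eq:debruijn}, \eqref{eq:immse} and Lemma \ref{lem:key}, $\Phi'(r) = -\frac12D_\theta(r)$ for $r>0$. When we insert \eqref{eq:asymptotics}, the terms in $\log r$ cancel, and
\[
\lim_{r\to\infty}\Phi(r) = \frac n2\Big(-\theta\log\theta - (1-\theta)\log(1-\theta) - 2\theta\log(2\pi e)\Big).
\]
Consequently
\[
\frac2n\cM(X;Y) = \theta\log\frac{\cN(X,Y)}\theta + (1-\theta)\log\frac1{1-\theta} + \frac1n\int_0^\infty D_\theta(r)\,\d r .
\]
The choice $\theta = \cN(X,Y)/(1+\cN(X,Y))$ gives
\begin{equation}\label{eq:deficit}
\cM(X;Y) - \frac n2\log\big(1+\cN(X,Y)\big) = \frac12\int_0^\infty D_\theta(r)\,\d r \geq 0,
\end{equation}
which proves \eqref{eq:main1}.

For a Schr\"odinger coupling put $m := \exp(\frac2n\cM(X;Y))$, so that $\cN(X,Y) = \cN(\mu)\cN(\nu)/m$. Then \eqref{eq:main1} with $\beta=1/T$ reads $m^2-m \geq \cN(\mu)\cN(\nu)/T^2$, which is \eqref{eq:comparison}. The Schr\"odinger coupling of two isotropic Gaussians is a product of $n$ Gaussian pairs with the same covariance matrix, so in that case equality holds.
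\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equality}, first part]
We may again take $\beta=1$. Suppose that equality holds. By \eqref{eq:deficit}, $D_\theta(r)=0$ for some $r>0$. The function
\[
\Psi(z) := \log\int g(y)\,e^{z\cdot y - r|y|^2/2}\,\d y
\]
is finite and smooth, because $g(y)e^{x_0\cdot y}$ is integrable for some $x_0$. By \eqref{eq:joint}, $\E[Y|X+O_s,O'_{s'}] = \nabla\Psi(X+O_s+O'_{s'})$. The pair $(X+O_s,O'_{s'})$ has a positive density, and $o \mapsto \E[Y|O'_{s'}=o]$ is continuous. Hence
\[
\nabla\Psi(x+o) = (1-\theta)\E[Y|O'_{s'}=o] - \theta\,\nabla\log f_s(x) \qquad \text{for all } x,o \in \R^n .
\]
Differentiating in $x$ gives $\nabla^2\Psi(x+o) = -\theta\,\nabla^2\log f_s(x)$ for all $x,o$, so both Hessians are constant.

Since $\Psi$ is quadratic, $g(y)e^{-r|y|^2/2}$ is a multiple of a Gaussian density. Since $\log f_s$ is quadratic, $X+B_s$ is Gaussian given $Y$. Taking characteristic functions, so is $X$. Thus $\log f$ and $\log g$ agree a.e.\ with quadratic polynomials, and $(X,Y)$ is Gaussian.

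For a Gaussian pair let $P := \Cov(X|Y)$ and $Q := \Cov(Y|X)$. Then $\Cov(Y)^{-1} = Q^{-1}-P$, and \eqref{eq:bayes} becomes Minkowski's inequality
\[
\det(Q^{-1})^{1/n} \geq \det(Q^{-1}-P)^{1/n} + \det(P)^{1/n}.
\]
It is an equality exactly when $Q^{-1}$ is a multiple of $P$.
\end{proof}

\begin{Remark}\label{rem:courtade}
Let $X$ have finite second moment and entropy, let $Y = X+B_T$, and let $X \to Y \to V$ be a Markov chain with $\cM(Y;V)<\infty$. Given $V$, the pair $(X,Y)$ almost surely belongs to $\Pi^2_{1/T}$. So \eqref{eq:main1} and \eqref{eq:geomean} give
\[
\frac{\cN(X|V)\cN(Y|V)}{\cN(X,Y|V)} \geq 1 + \frac{\cN(X,Y|V)}{T^2}.
\]
Since $\cN(X,Y|V) = T\,\cN(X)e^{-\frac2n\cM(Y;V)}$, this is
\[
\cN(Y)\,e^{-\frac2n\cM(X;V)} \geq \cN(X)\,e^{-\frac2n\cM(Y;V)} + T,
\]
the strong entropy power inequality of \cite{Courtade} for white noise.\fr
\end{Remark}

\section{Proof of Theorem \ref{thm:sum} by conditioning}\label{sec:sum}

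The interaction in \eqref{eq:class} can be removed by observing the sum in Gaussian noise. This is the Hubbard--Stratonovich transformation. For Gaussian sources, the same auxiliary variable is used by Wagner, Tavildar and Viswanath \cite{WTV} in distributed source coding. It is useful here because it depends on the summands only through their sum.

We shall use Shannon's inequality for independent vectors with finite second moments and entropies, together with its equality case: the summands are Gaussian with proportional covariances (see \cite{Stam,CarlenSoffer}). By \eqref{eq:geomean}, the inequality also holds for conditional entropies of conditionally independent vectors. Equality in the conditional version forces equality for almost every value of the conditioning variable.

\begin{proof}[Proof of Theorem \ref{thm:sum}]
We may assume $\beta>0$. We argue by induction on $k$, the case $k=1$ being trivial. Let
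\[
Z := X_1+\dots+X_k, \qquad \zeta := \sqrt\beta\,Z + G,
\]
where $G$ is an independent standard Gaussian vector. Expanding the square in $\gamma_1(w-\sqrt\beta\sum_ix_i)$ shows that the density of $(X_1,\dots,X_k,\zeta)$ at $(x_1,\dots,x_k,w)$ is
\begin{equation}\label{eq:hs}
\gamma_1(w)\prod_{i=1}^kf_i(x_i)\exp\Big(\sqrt\beta\,w\cdot x_i - \frac\beta2|x_i|^2\Big).
\end{equation}
Hence the $X_i$ are conditionally independent given $\zeta$, and
\begin{equation}\label{eq:step1}
\cN(Z|\zeta) \geq \sum_i\cN(X_i|\zeta).
\end{equation}
Multiply by $\cN(\zeta)$. On the left we get $\cN(Z)\cN(\zeta|Z) = \cN(Z)$, since $\cN(\zeta|Z) = \cN(G) = 1$. On the right we use $\cN(\zeta)\cN(X_i|\zeta) = \cN(X_i)\cN(\zeta|X_i)$. Thus
\[
\cN(Z) \geq \sum_i\cN(X_i)\,\cN(\zeta|X_i).
\]
Given $X_i$, the vector $\zeta$ is a translate of the independent sum $\sqrt\beta(Z-X_i)+G$. Therefore
\begin{equation}\label{eq:step2}
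\cN(\zeta|X_i) \geq 1 + \beta\,\cN(Z-X_i|X_i).
\end{equation}
For almost every value of $X_i$, the conditional law of the other variables belongs to $\Pi^{k-1}_\beta$. The induction hypothesis and \eqref{eq:geomean} give
\[
\cN(Z-X_i|X_i) \geq \sum_{S \neq \emptyset,\ i \notin S}|S|!\,\beta^{|S|-1}\cN(X_S|X_i).
\]
Combining the last three displays and using the chain rule, we obtain
\[
\cN(Z) \geq \sum_i\sum_{S \ni i}(|S|-1)!\,\beta^{|S|-1}\cN(X_S).
\]
Each set $S$ is counted $|S|$ times, so this is \eqref{eq:main2k}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:equality}, second part]
If the vector is Gaussian with scalar covariance blocks, then every conditional law above is of the same kind, with a non-random covariance. Each step is then an equality.

Conversely, suppose that equality holds. Then \eqref{eq:step1} and \eqref{eq:step2} are equalities. By the first, for almost every value of $\zeta$ the $X_i$ are conditionally Gaussian, with proportional covariances $\Sigma_i$. By \eqref{eq:hs}, each $\log f_i$ agrees a.e.\ with a quadratic polynomial. So $(X_1,\dots,X_k)$ is Gaussian, and its inverse covariance has blocks $\delta_{ij}\Sigma_i^{-1} - \beta\,\mathrm{Id}$. It follows that
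\[
\Cov(Z-X_1|X_1)^{-1} = (\Sigma_2+\dots+\Sigma_k)^{-1} - \beta\,\mathrm{Id}.
\]
Equality in \eqref{eq:step2} forces this matrix to be scalar. Since the $\Sigma_i$ are proportional, they are all scalar, and so are the covariance blocks.
\end{proof}

\begin{Remark}
No relation between $\cN(X)$, $\cN(Y)$ and $\cN(X,Y)$ that is preserved under limits can be added to \eqref{eq:main1}, and \eqref{eq:main2} is optimal for all admissible values of these three quantities. To see this, let $(N_0,N_1,N_{01})$ be positive numbers satisfying \eqref{eq:main1}, that is,
\[
L := N_0N_1/N_{01} - \beta^2N_{01} \geq 1 .
\]
The triple $L^{-1}(N_0,N_1,N_{01})$ gives equality in \eqref{eq:main1}, so it comes from an isotropic Gaussian coupling \eqref{eq:schr} with $T=1/\beta$. Cut off its factors $f,g$ outside a large ball and replace them by the finite sums $\sum_jw_jf(\cdot-z_j)$ and $\sum_jg(\cdot-z_j)$, where $w$ is a probability vector with entropy $\frac n2\log L$. As the points $z_j$ move apart, the cross terms disappear. If we then remove the cutoff, the entropy powers of $X$, $Y$, $(X,Y)$ and $X+Y$ converge to $L$ times their Gaussian values. The limit realizes the given triple, with equality in \eqref{eq:main2}.\fr
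\end{Remark}

\section{Entropic interpolations and the small-noise limit}\label{sec:bridge}

\subsection{Proof of Theorem \ref{thm:bridge}}

Let $(X,Y)$ be the Schr\"odinger coupling, with density \eqref{eq:schr}. For $t \in (0,T)$ put
\[
\xi_t := \frac{T-t}TX + \frac tTY + \sqrt{\frac{t(T-t)}T}\,G,
\]
where $G$ is an independent standard Gaussian vector. The triple $(X,\xi_t,Y)$ has density
\[
f(x)\gamma_t(z-x)\gamma_{T-t}(y-z)g(y).
\]
So $\xi_t$ has density $\rho_t$, and $X,Y$ are conditionally independent given $\xi_t$. Define
\[
a(t) := \frac{\cN(\xi_t|Y)}{T-t}, \qquad b(t) := \frac{\cN(\xi_t|X)}t .
\]
The next proposition links the static and dynamic quantities. The formula for $u_T$ that follows from it is a version of the formula of Conforti and Tamanini \cite{ConTam} for the derivative of the entropic cost. We give a direct proof under our assumptions.

\begin{Proposition}\label{prop:factor}
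The functions $a,b$ are concave and $C^1$ on $(0,T)$. They extend continuously to $[0,T]$, with
\[
a(0) = \frac{\cN(X|Y)}T, \qquad b(T) = \frac{\cN(Y|X)}T, \qquad a(T) = b(0) = 1 .
\]
For $t \in (0,T)$,
\begin{equation}\label{eq:factor}
\cN(\rho_t) = \frac{TN_0N_1}{\cN(X,Y)}\,a(t)b(t), \qquad \cI(\rho_t) = n\frac{\d}{\d t}\log\frac{a(t)}{b(t)} .
\end{equation}
\end{Proposition}

\begin{proof}
Let $\psi(s) := \cN(X+B_s|Y)$. It is concave, by Costa's theorem for the conditional laws and \eqref{eq:geomean}. Given $Y$, the vector $\xi_t$ has the law of a translate of $\frac{T-t}T(X+B_s)$, with $s = tT/(T-t)$. Hence
\[
a(t) = \frac{T-t}{T^2}\,\psi\Big(\frac{tT}{T-t}\Big).
\]
This is the perspective of a concave function restricted to a segment, so it is concave. Its boundary values follow from the continuity of $\psi$ at $0$ and from \eqref{eq:asymptotics}. By \eqref{eq:debruijn} and the scaling of the Fisher information,
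\begin{equation}\label{eq:logder}
n\frac{a'(t)}{a(t)} = \cI(\xi_t|Y) - \frac n{T-t}, \qquad -n\frac{b'(t)}{b(t)} = \cI(\xi_t|X) - \frac nt .
\end{equation}
The second identity, and the other claims about $b$, follow by exchanging $X$ and $Y$.

Conditional independence gives $\cN(X,\xi_t,Y)\cN(\xi_t) = \cN(X,\xi_t)\cN(\xi_t,Y)$. Since $\cN(\xi_t|X,Y) = t(T-t)/T$, this is the first formula in \eqref{eq:factor}.

For the second, set
\[
S := \nabla\log\rho_t(\xi_t), \qquad U := \frac{X-\E[X|\xi_t]}t, \qquad V := \frac{Y-\E[Y|\xi_t]}{T-t}.
\]
We have $\nabla\log(f*\gamma_t)(\xi_t) = \E[X-\xi_t|\xi_t]/t$, and similarly for $g$. Therefore the scores of $\xi_t$ given $X$, given $Y$ and given $(X,Y)$ are $S+U$, $S+V$ and $S+U+V$. The vectors $S,U,V$ are pairwise orthogonal, again by conditional independence. Hence
\[
\cI(\xi_t|X) + \cI(\xi_t|Y) = \cI(\xi_t) + \cI(\xi_t|X,Y) = \cI(\rho_t) + \frac nt + \frac n{T-t},
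\]
and \eqref{eq:logder} concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bridge}]
Integrating the second formula in \eqref{eq:factor} gives
\[
e^{-2u_T} = a(0)b(T) = \frac{\cN(X,Y)^2}{T^2N_0N_1}.
\]
Thus $u_T$ is finite, and
\begin{equation}\label{eq:dictionary}
\frac{\cN(X,Y)}T = \sqrt{N_0N_1}\,e^{-u_T}, \qquad T\exp\Big(\frac2n\cM(X;Y)\Big) = \frac{TN_0N_1}{\cN(X,Y)} = \sqrt{N_0N_1}\,e^{u_T}.
\end{equation}
Multiplying \eqref{eq:main1} by $T$, with $\beta=1/T$, we obtain \eqref{eq:sinh}.

The pair $((1-\lambda)X,\lambda Y)$ belongs to $\Pi^2_\beta$ with $\beta = 1/(\lambda(1-\lambda)T)$, and its entropy power is $\lambda^2(1-\lambda)^2\cN(X,Y)$. So \eqref{eq:main2} gives \eqref{eq:exp}.

Finally, by \eqref{eq:factor} and concavity,
\[
\cN(\rho_{\lambda T}) \geq \sqrt{N_0N_1}\,e^{u_T}\big((1-\lambda)a(0)+\lambda\big)\big((1-\lambda)+\lambda b(T)\big).
\]
Expanding the product gives \eqref{eq:cosh}. For isotropic Gaussian marginals, $a$ and $b$ are affine and Theorem \ref{thm:equality} applies, so all three inequalities are equalities.
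\end{proof}

\begin{Remark}
Proposition \ref{prop:factor} also explains \eqref{eq:tamanini}. For marginals as regular as in \cite{Tamanini}, the concavity of $a$ and $b$ gives
\[
\frac{\d^2}{\d t^2}\cN(\rho_t) \leq 2\,\cN(\rho_t)\frac{a'b'}{ab} = \frac{\cN(\rho_t)}{2n^2}\bigg(4\Big(\frac{\d}{\d t}\cH(\rho_t)\Big)^2 - \cI(\rho_t)^2\bigg).
\]
The Cauchy--Schwarz bound $(\frac{\d}{\d t}\cH(\rho_t))^2 \leq \cI(\rho_t)\int|v_t|^2\rho_t$ then yields \eqref{eq:tamanini}. Both steps are equalities whenever $f$ and $g$ are centered isotropic Gaussians, since $v_t$ and $\nabla\log\rho_t$ are then proportional. These equality cases are not heat flows, and should be added to those listed in Theorem 1.2 of the arXiv version of \cite{Tamanini}.\fr
\end{Remark}

\subsection{Proof of Corollary \ref{cor:geodesic}}

We use the dynamic formulation of the Schr\"odinger problem \cite{GigTam}. Let $\mu,\nu$ have bounded densities and compact supports. Consider the solutions $(\eta_\lambda,w_\lambda)_{\lambda\in[0,1]}$ of the continuity equation that join $\mu$ to $\nu$ and have uniformly bounded densities. Among them, the curve $\lambda \mapsto \rho_{\lambda T}$ with its velocity field minimizes
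\[
\mathcal A_T(\eta,w) := \int_0^1\Big(\frac12\int|w_\lambda|^2\eta_\lambda + \frac{T^2}8\cI(\eta_\lambda)\Big)\d\lambda .
\]
For the minimizer, the kinetic term is at least $\frac12W_2^2(\mu,\nu)$ and the Fisher term equals $nTu_T/4$. Hence every competitor satisfies
\begin{equation}\label{eq:competitor}
\frac{nT}4\,u_T \leq \mathcal A_T(\eta,w) - \frac12W_2^2(\mu,\nu).
\end{equation}

The measure $\mu_\lambda$ is the image of $\mu$ under a map that multiplies distances by at least $1-\lambda$. It is also the image of $\nu$ under a map that multiplies distances by at least $\lambda$ (see \cite{McCann}). So the geodesic has uniformly bounded densities, and
\begin{equation}\label{eq:mcp}
\cH(\mu_\lambda) \geq \max\big\{\cH(\mu)+n\log(1-\lambda),\ \cH(\nu)+n\log\lambda\big\}.
\end{equation}

\begin{proof}[Proof of \eqref{eq:geodesic}]
We may assume that $F := \int_0^1\cI(\mu_\lambda)\,\d\lambda$ is finite. With the geodesic as competitor, \eqref{eq:competitor} gives $u_T \leq TF/(2n)$. By \eqref{eq:sinh},
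\[
T \leq 2\sqrt{N_0N_1}\,\sinh\frac{TF}{2n}.
\]
Divide by $T$ and let $T \to 0$.
\end{proof}

\begin{proof}[Proof of the remaining claims]
To show that $u_T \to 0$ we smooth the geodesic by the heat flow, as in \cite{BM,MTV}. Fix $\delta \in (0,\frac12)$ and set
\[
\chi(\lambda) := \min\{\lambda,1-\lambda,\delta\}, \qquad \eta_\lambda := \mu_\lambda*\gamma_{T\chi(\lambda)}.
\]
Let $v_\lambda$ be the velocity field of the geodesic and put $\bar v_\lambda := ((v_\lambda\mu_\lambda)*\gamma_{T\chi(\lambda)})/\eta_\lambda$. By Jensen's inequality, $\int|\bar v_\lambda|^2\eta_\lambda \leq W_2^2(\mu,\nu)$. The curve $\eta$ solves the continuity equation with velocity
\[
w_\lambda := \bar v_\lambda - \frac T2\chi'(\lambda)\nabla\log\eta_\lambda .
\]
Its Fisher information is locally bounded on $(0,1)$. Hence $\cH(\eta_\lambda)$ is locally absolutely continuous there, with derivative $-\int w_\lambda\cdot\nabla\eta_\lambda$ (see \cite[Chapter 10]{AGS}). Expanding $|\bar v_\lambda|^2$ gives
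\[
\frac12\int|w_\lambda|^2\eta_\lambda + \frac{T^2}8\chi'(\lambda)^2\,\cI(\eta_\lambda) \leq \frac12W_2^2(\mu,\nu) + \frac T2\chi'(\lambda)\frac{\d}{\d\lambda}\cH(\eta_\lambda).
\]
We integrate this inequality, using $\cH(\eta_\lambda) \geq \cH(\mu_\lambda)$ and \eqref{eq:mcp} at the endpoints. Then \eqref{eq:competitor} yields
\[
\frac n4u_T \leq \frac12\big(\cH(\eta_\delta)-\cH(\mu)+\cH(\eta_{1-\delta})-\cH(\nu)\big) + \frac T8\int_\delta^{1-\delta}\cI(\eta_\lambda)\,\d\lambda .
\]
The Fisher information decreases along the heat flow. So by \eqref{eq:debruijn}, for $\lambda \in [\delta,1-\delta]$,
\[
T\delta\,\cI(\eta_\lambda) \leq \min\big\{n,\ 2\big(\cH(\eta_\lambda)-\cH(\mu_\lambda)\big)\big\},
\]
which tends to $0$ as $T \to 0$. By dominated convergence,
\[
\limsup_{T\to0}\frac n4u_T \leq \frac12\big(\cH(\mu_\delta)-\cH(\mu)+\cH(\mu_{1-\delta})-\cH(\nu)\big).
\]
The entropy is weakly upper semicontinuous on measures supported in a fixed compact set. Letting $\delta \to 0$ therefore gives $u_T \to 0$.

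As $T \to 0$, the Schr\"odinger coupling converges weakly to the optimal plan \cite{Leonard12}, so the law of $(1-\lambda)X+\lambda Y$ converges to $\mu_\lambda$. By \eqref{eq:exp} and upper semicontinuity,
\[
\cN(\mu_\lambda) \geq \big((1-\lambda)\sqrt{N_0}+\lambda\sqrt{N_1}\big)^2 . \qedhere
\]
\end{proof}

\end{document}
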